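# Two-Layer Hadamard Designs Are Uniformly Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized Hadamard transforms replace dense Gaussian matrices in random features, hashing and signal recovery because they can be applied in nearly linear time. A Gaussian matrix with $O(d)$ rows maps every unit vector in $\mathbb R^d$ to a vector whose entries look like a normal sample. However, the known guarantee of this kind for Hadamard designs uses order $d\log^5 d$ rows, and it does not cover the products of sign matrices used in practice. This paper shows that two layers remove the gap in $d$. We stack $k$ independent blocks $HD_L\cdots HD_1$ with $L\ge2$, where $k$ is at most a small power of $d$. With high probability, the Wasserstein distance from the output distribution to the Gaussian is (1) $O(k^{-1/2})$ for all sparse inputs, and (2) $O(k^{-1/2}\log k)$ for all inputs. Both bounds hold jointly for any fixed number of inputs. The second rate is optimal up to the factor $\log k$, and a single layer needs $\Omega(\log d)$ blocks whatever its diagonals are. As consequences, we obtain almost isometric embeddings of $\ell_2^d$ into $\ell_1^{O(d)}$ computable in time $O(d\log d)$, uniform random features for every Lipschitz activation, and fast designs for robust regression.

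## 1 Introduction

Multiplying a vector $x\in\mathbb R^d$ by a random matrix $A\in\mathbb R^{n\times d}$ and applying a nonlinear function to the result is a basic step in many learning algorithms. It underlies random features [17], locality-sensitive hashing [2], and recovery from corrupted or nonlinear measurements [7, 11]. In these tasks the input often depends on $A$, since it may be a training iterate, an estimation error or an adaptive query. A useful guarantee must then hold for all inputs at once.

For matrices with independent standard normal entries, such guarantees are classical. If $f$ is 1-Lipschitz and $g\sim N(0,1)$, then $n=O(d/\varepsilon^2)$ rows ensure, with high probability, that
$$
\sup_{\|x\|=1}\Big|\frac1n\sum_{i=1}^n f\big((Ax)_i\big)-\mathbb Ef(g)\Big|\le\varepsilon. \tag{1}
$$
See [5, Section 2] for a proof and [3] for much finer estimates. The choice $f(z)=|z|$ gives the almost Euclidean sections of $\ell_1^n$ of proportional dimension [8].

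Applying a dense matrix costs $nd$ operations, so structured designs are often used instead. Let $H$ be the normalized Walsh–Hadamard matrix of order $d$. We study the matrix $A$ with $n=kd$ rows obtained by stacking the blocks
$$
A_j=\sqrt d\,HD_{j,L}\cdots HD_{j,2}HD_{j,1},\qquad j=1,\dots,k, \tag{2}
$$
where the $D_{j,l}$ are independent diagonal matrices of random signs. It can be applied in time $O(Ln\log d)$. The case $L=1$ is the preconditioner of [1]. The case $L=3$ is the transform used in cross-polytope hashing [2] and structured orthogonal random features [22]. Fastfood [15] is a two-layer variant with a Gaussian diagonal.

Much of the theory for these designs concerns a fixed input or a particular test function. For a fixed input, two layers make each output coordinate nearly Gaussian [4, 23]. Euclidean norms on general sets are studied in [19], and fast features for the Gaussian kernel in [16]. The closest work to ours is by Cherapanamjeri and Nelson [5]. For one layer with *Gaussian* diagonals, they proved (1) with probability $1-\delta$ when $k\ge C\varepsilon^{-2}\log^5(d/\varepsilon)\log(1/\delta)$. They also showed that their ensemble needs $k=\Omega(\varepsilon^{-2}\log d)$, and observed that one layer of signs cannot work at all.

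This leaves open whether a Hadamard design can satisfy (1) with $O(d)$ rows, as a Gaussian matrix does, and whether the sign design (2) is such a design. Experiments with a related Fourier model [11] show a large improvement from one layer to two and none afterwards. The authors of [11] ask for the mechanism behind it.

There are two obstacles. The first is that a union bound over the sphere is unavailable. When $d$ is a power of four, $H$ maps the indicator of a subspace of $\mathbb F_2^{\log_2d}$ of size $\sqrt d$ to another such indicator. This input therefore stays sparse in every block with probability at least $2^{-kL\sqrt d}$, which is far larger than $e^{-d}$. The second obstacle is that dimension-free concentration for random signs requires convexity, which $f$ need not have.

We address the first obstacle by a deterministic decomposition adapted to $H$. We address the second by Gaussian convolution, with a bandwidth supplied by the part of the input that has not yet been revealed. The contributions are as follows.

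First, for every $L\ge2$ and all large $d$, the design (2) satisfies (1) with $k=O(\varepsilon^{-2}\log^2(1/\varepsilon))$ blocks. The same event covers all Lipschitz functions, and the result extends to the joint distribution of any fixed number of inputs.

Second, both the depth and the exponent of $\varepsilon$ are optimal. One layer requires $\Omega(\log d)$ blocks for every choice of real diagonal matrices, random or not. At every depth, the expected error of (2) is at least $(3k)^{-1/2}$.

Third, several consequences of (1) transfer to designs with $O(d)$ rows and multiplication time $O(d\log d)$. We treat embeddings into $\ell_1$, random features with general activations, and least absolute deviation regression.

Section 2 develops the tools. Sections 3 and 4 treat sparse and general inputs. Section 5 gives the applications, and Section 6 concludes. All proofs are in the appendix.

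## 2 Methodology

Subsection 2.1 fixes the model and the error measure. Subsection 2.2 develops the smoothing argument, Subsection 2.3 gives two deterministic facts about $H$, and Subsection 2.4 explains how they fit together.

Fix an integer $r\ge1$, the number of inputs examined jointly. The letters $c,C$ denote positive constants that depend only on $r$ and may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-C\exp(-d^c)$. A *sign matrix* is a diagonal matrix with independent uniform signs.

For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\circ$ is the entrywise product. The unit balls of these three norms in $\mathbb R^{d\times r}$ are $B_2,B_1,B_\infty$. We write $\|X\|_{[t]}$ for the largest Frobenius norm of a set of $t$ rows of $X$.

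Let $\mu[Z]$ be the empirical distribution of the rows of $Z$, let $\gamma[\Sigma]=N(0,\Sigma)$, and let $\mu(f)=\int f\,d\mu$. The Wasserstein distance $W(\mu,\nu)$ is the supremum of $|\mu(f)-\nu(f)|$ over 1-Lipschitz $f:\mathbb R^r\to\mathbb R$.

### 2.1 The Design and Its Error

**Assumption 1.** The dimension $d$ is a power of two, $L\ge2$, and $A$ is the stack of the blocks (2).

**Assumption 2.** The number of blocks satisfies $2\le k\le d^{1/(100r)}$.

We use only that $H$ is symmetric and orthogonal with entries $\pm d^{-1/2}$. Other dimensions can be padded with zeros. Our error measure is
$$
\mathcal W_r(A)=\sup_{X\in B_2}W\big(\mu[AX],\gamma[X^\top X]\big).
$$
In particular, $\mathcal W_1(A)\le\varepsilon$ implies (1) for all 1-Lipschitz $f$ simultaneously.

The distance $W$ is convex in each argument. If $Z,Z'$ have $m$ rows, the natural couplings give
$$
W(\mu[Z],\mu[Z'])\le\frac{\|Z-Z'\|}{\sqrt m},\qquad W(\gamma[X^\top X],\gamma[Y^\top Y])\le\|X-Y\|, \tag{3}
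$$
$$
W(\mu*\rho,\nu*\rho)\le W(\mu,\nu),\qquad W(\mu,\mu*\gamma[h^2I])\le h\sqrt r. \tag{4}
$$
Since $A^\top A=nI$, we always have $\mathcal W_r(A)\le2$. Our upper bounds are therefore trivial for bounded $k$. In all lemmas we impose Assumptions 1 and 2 and take $k$, and hence $d$, larger than a constant depending on $r$.

### 2.2 Gaussian Convolution Smoothing

Set
$$
h=k^{-1/2},\qquad \Lambda=d^{1/100},\qquad \theta=d^{-1/(12r)}.
$$
Assumption 2 gives $h\ge d^{-1/200}$ and $\theta\log d\le Ch$.

We call an orthogonal $d\times d$ matrix $U$ *flat* if
$$
\|U\|_\infty\le\Lambda/\sqrt d\qquad\text{and}\qquad\|d\,U\circ U-\mathbf 1\mathbf 1^\top\|_{\rm op}\le\Lambda\sqrt d .
$$
The matrix $H$ is flat, and so are longer products.

**Lemma 1.** For independent sign matrices $D_1,\dots,D_l$, the matrix $HD_lH\cdots D_1H$ is flat w.o.p. The constants do not depend on $l$.

The next lemma shows that adding small rows to the input acts like a Gaussian convolution on the output distribution.

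**Lemma 2 (Replacement).** Let $U_1,\dots,U_m$ be fixed flat matrices and let $D_1,\dots,D_m$ be independent sign matrices. Write $\nu_Y=\frac1m\sum_j\mu[\sqrt d\,U_jD_jY]$. Fix $Y,V\in2B_2$ with disjoint row supports and $\lambda:=\|V\|_{[1]}\le d^{-1/5}$. Fix $\Sigma$ with $h^2I\preceq\Sigma\preceq2I$, and put
$$
q=1+\log_2\frac{\det(\Sigma+V^\top V)}{\det\Sigma}.
$$
For every $u\ge0$, with probability at least $1-2e^{-u}$,
$$
W\big(\nu_{Y+V}*\gamma[\Sigma],\ \nu_Y*\gamma[\Sigma+V^\top V]\big)\le C\lambda\sqrt{qu/m}+C\theta .
$$

Convolution makes a Lipschitz function convex after the addition of a quadratic. By orthogonality, the resulting quadratic correction in the signs is diagonal, so it is constant on sign vectors. A single correction would cost a factor $1/h$. We instead split $V$ into groups whose covariance is comparable to the smoothing already present, which costs only $\sqrt q\le C\sqrt{\log k}$.

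### 2.3 Properties of the Hadamard Transform

Let $t_0$ be the smallest power of two that is at least $\sqrt d$. Let $t_*$ and $s$ be the largest powers of two not exceeding $dk^{-48}$ and $dk^{-50}$, respectively. Then $t_*\ge t_0$ and $s\ge\sqrt d/2$. The index $t$ always ranges over powers of two. For $t_0\le t\le d$, put
$$
\kappa_t=\big(\min\{t,t_*\}/d\big)^{1/16},\qquad R_t=\sqrt d\,\kappa_t^7,\qquad R_*=R_{t_*}.
$$
These choices give
$$
\sum_t\kappa_t\le Ck^{-2},\qquad \kappa_t^4\,t\ge d^{3/8},\qquad R_*\ge d^{1/4}. \tag{5}
$$
Define the compact convex sets
$$
K=\bigcap_{0<R\le R_*}\big(R\,HB_1+R^{-1}B_\infty\big),\qquad K_*=K\cap R_*HB_1 .
$$
At every scale, the large entries of an element of $K$ are explained by the transform of a matrix with small $\ell_1$-norm. The key fact is that $H$ maps the polar of $K_*$ into $K$, which yields the following decomposition.

**Lemma 3 (Decomposition).** For every $Z\in B_2$, there are $P\in K_*\cap B_2$ and $Q\in K\cap B_2$ such that
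$$
HZ=P+HQ,\qquad \|Q\|^2\le\langle Q,Z\rangle .
$$

Moreover, the largest $t$ rows of an element of these sets can be described approximately by far fewer than $t$ bits.

**Lemma 4 (Coding).** Let $(\mathcal K,T)$ be either $(K\cap B_2,t_*)$ or $(K_*\cap B_2,d)$. To each $P\in\mathcal K$ one can assign matrices $P_t$, $t_0\le t\le T$, with sum $\widehat P$, such that:

(a) The $P_t$ have disjoint row supports, and $\|P_t\|_{[1]}\le C/\sqrt t$.

(b) As $P$ varies, the tuple $(P_{t_0},\dots,P_t)$ takes at most $\exp(C\kappa_t^2t)$ values.

(c) We have $\|\widehat P\|\le\|P\|+Ck^{-2}$. In the first case, $P-\widehat P\in Ck^{-2}B_2+Ct_*^{-1/2}B_\infty$. In the second case, $\|P-\widehat P\|\le Ck^{-2}$.

We write $P_{<t}$, $P_{\le t}$ and $P_{>t}$ for the partial sums.

**Remark.** Revealing the randomness in decreasing order of coordinate size is the strategy of [5]. The coding uses Maurey's empirical method, as in the analysis of subsampled Fourier matrices [10, 18]. Obtaining decompositions by convex duality is also a familiar technique [9]. The new ingredients are the duality between $K_*$ and $K$, and the smoothing argument that handles signs.

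### 2.4 Overview of the Approximation Results

(a) **Sparse inputs.** After the first layer, the images of an input with at most $s$ nonzero rows are close to $K_*$ on average over the blocks. This set is small enough for the second layer to treat all of its elements at once.

(b) **General inputs.** The rows outside the largest $s$ cost only $O(\log k)$ bits each to describe. Each meets $k$ independent signs in the first layer, so these rows can be replaced by a Gaussian convolution.

(c) **Limits.** With one layer and few blocks, two coordinates receive nearly identical diagonal entries. Their difference produces a non-Gaussian output.

## 3 Approximation in the Sparse Case

We first state the result for inputs supported on a $k^{-50}$ fraction of the coordinates.

**Theorem 1.** Under Assumptions 1 and 2, w.o.p., every $X\in B_2$ with at most $s$ nonzero rows satisfies
$$
W\big(\mu[AX],\gamma[X^\top X]\big)\le C/\sqrt k .
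$$

The proof has one step for each of the first two layers. In the first step, we apply Lemma 3 to $D_{j,1}X$ in every block. By Lemma 4, independent signs make the coded parts of any two elements of $K\cap B_2$ nearly orthogonal. A single $X$ cannot correlate strongly with many nearly orthogonal matrices, so the remainders $Q$ have bounded total energy.

**Lemma 5.** W.o.p., for every $X\in B_2$ with at most $s$ nonzero rows, there are $P^{(1)},\dots,P^{(k)}\in K_*\cap B_2$ with
$$
\sum_{j=1}^k\|HD_{j,1}X-P^{(j)}\|^2\le C .
$$

In the second step, we apply Lemma 2 at each level of the code.

**Lemma 6.** W.o.p., for all $j\le k$ and all $P\in K_*\cap B_2$,
$$
W\big(\mu[\sqrt d\,HD_{j,L}\cdots HD_{j,2}P],\ \gamma[P^\top P]\big)\le Ch .
$$

These lemmas explain the role of depth. The first layer may leave large entries in most blocks, but those entries have a short description. They therefore cannot be chosen to align with the signs of the second layer.

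## 4 Approximation in the Presence of a Dense Component

### 4.1 Uniform Approximation for All Inputs

The main result removes the sparsity condition.

**Theorem 2.** Under Assumptions 1 and 2, with probability at least $1-C\exp(-d^c)$,
$$
\mathcal W_r(A)\le\frac{C\log k}{\sqrt k}.
$$
Under Assumption 1 alone, $\mathbb E\,\mathcal W_r(A)\le Ck^{-1/2}\log k+Cd^{-c}$ for every $k\ge2$. The constants depend only on $r$.

Thus $k=O(\varepsilon^{-2}\log^2(1/\varepsilon))$ blocks suffice for every accuracy $\varepsilon\in[d^{-c},1/2]$. Some floor on the accuracy is unavoidable for $L=2$, because the entries of $Ae_1$ lie in $d^{-1/2}\mathbb Z$. The next theorem gives lower bounds on the depth and the rate.

**Theorem 3.**

(a) Let $A$ be the stack of $\sqrt d\,HG_1,\dots,\sqrt d\,HG_k$, where the $G_j$ are arbitrary real diagonal matrices. If $\mathcal W_1(A)\le1/20$, then $k\ge\log d/\log21$.

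(b) For the design (2) with any $L\ge1$, we have $\mathbb E\,\mathcal W_1(A)\ge(3k)^{-1/2}$.

Bounded diagonals also matter. Suppose that the blocks are $\sqrt d\,HG_jO_j$ with Gaussian diagonals $G_j$ and orthogonal $O_j$, as in Fastfood without row scaling. Testing $|z|$ on the inputs $O_1^\top e_i$ gives $\mathcal W_1(A)\ge\|G_1\|_\infty/k-1$, which diverges with $d$ for fixed $k$.

### 4.2 Sketch of Proof

We first round the input to the grid $\mathcal G=B_2\cap(dk)^{-1/2}\mathbb Z^{d\times r}$. For $X\in\mathcal G$, let $X_t$ keep the $t$ rows of largest norm, with ties broken by index, and set the other rows to zero. Define
$$
\Sigma_t=h^2I+X^\top X-X_t^\top X_t,\qquad \rho_t=\mu[AX_t]*\gamma[\Sigma_t].
$$
The measure $\rho_d$ is a slightly smoothed version of $\mu[AX]$. The measure $\rho_s$ is nearly Gaussian by Theorem 1. We connect the two by applying Lemma 2 at each intermediate scale.

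**Lemma 7.** W.o.p., $W(\rho_d,\rho_s)\le Ck^{-1/2}\log k$ for every $X\in\mathcal G$.

There are only $O(\log k)$ scales between $s$ and $d$, and the determinant terms in Lemma 2 telescope across them. This is why no factor $\log d$ appears.

## 5 Applications

We work under Assumptions 1 and 2 with fixed $L$, so that $A$ and $A^\top$ can be applied in time $O(n\log d)$.

### 5.1 Euclidean Embeddings into $\ell_1$

**Corollary 1.** Let $0<\varepsilon\le1/2$ and $k\ge C\varepsilon^{-2}\log^2(1/\varepsilon)$. W.o.p., for all $x\in\mathbb R^d$,
$$
(1-\varepsilon)\|x\|\le\sqrt{\pi/2}\;\|Ax\|_1/n\le(1+\varepsilon)\|x\| .
$$

For fixed $\varepsilon$, this gives $O(d)$ rows and time $O(d\log d)$. The embeddings of [5] and [12] have a superlinear number of rows. Those of [8] and [13] have linearly many rows but use dense factors of polynomial size.

### 5.2 Random Features

**Corollary 2.** W.o.p., for every $X\in B_2$ and every $\psi:\mathbb R^r\to\mathbb R$ satisfying $|\psi(z)-\psi(z')|\le(1+\|z\|+\|z'\|)\|z-z'\|$,
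$$
\big|\mu[AX](\psi)-\gamma[X^\top X](\psi)\big|\le Ck^{-1/2}\log^{3/2}k .
$$
In particular, take $r=2$ and $g\sim N(0,I_d)$. For every 1-Lipschitz activation $\varphi$ with $|\varphi(0)|\le1$,
$$
\sup_{\|x\|,\|y\|\le1}\Big|\frac1n\langle\varphi(Ax),\varphi(Ay)\rangle-\mathbb E\,\varphi(g^\top x)\varphi(g^\top y)\Big|\le Ck^{-1/2}\log^{3/2}k .
$$

This covers ReLU features as well as the trigonometric features of [22].

### 5.3 Regression with Corrupted Responses

Let $\eta_0=\mathbb P(|N(0,1)|>\sqrt{2\log2})\approx0.239$. For Gaussian designs, least absolute deviation regression tolerates every fraction of adversarial errors below $\eta_0$ [7, 14]. The same holds for (2) with a number of blocks independent of $d$.

**Corollary 3.** Let $0<\varepsilon<\eta_0$ and $k\ge C\varepsilon^{-2}\log^2(1/\varepsilon)$. W.o.p., the following holds for every $b=Ax_\star+e+w$ in which $e$ has at most $(\eta_0-\varepsilon)n$ nonzero entries. Every minimizer $\hat x$ of $\|Ax-b\|_1$ satisfies
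$$
\|\hat x-x_\star\|\le\frac{2\|w\|_1}{\varepsilon n}.
$$

## 6 Conclusion

We have shown that a number of two-layer Hadamard blocks independent of the dimension reproduces all fixed-dimensional Gaussian marginals simultaneously, and that one layer cannot. The result covers the three-layer sign transform used in practice. Two quantitative questions remain. Our upper and lower bounds differ by a factor $\log k$, and we have not determined the correct error floor in $d$. The exponent in Assumption 2 is not optimized, so the guarantees should be read as asymptotic.

## Appendix A. Cited Inequalities

Let $\xi,\xi'$ be independent vectors of independent uniform signs. Besides Hoeffding's inequality, we use the following three results. Their constants are absolute.

**Convex concentration [20].** If $F$ is convex and $b$-Lipschitz on $[-1,1]^N$, then $\mathbb E\exp\{a(F(\xi)-\mathbb EF(\xi))\}\le\exp(Ca^2b^2)$ for all real $a$.

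**Decoupling [6].** For fixed elements $M_{ab}$ of a normed space and $u>0$,
$$
\mathbb P\Big(\Big\|\sum_{a\ne b}\xi_a\xi_bM_{ab}\Big\|\ge Cu\Big)\le C\,\mathbb P\Big(\Big\|\sum_{a\ne b}\xi_a\xi'_bM_{ab}\Big\|\ge u\Big).
$$

**Matrix Rademacher series [21].** For fixed $d\times d$ matrices $S_a$ and $u>0$,
$$
\mathbb P\Big(\Big\|\sum_a\xi_aS_a\Big\|_{\rm op}\ge u\Big)\le2d\exp\Big(-\frac{u^2}{2\sum_a\|S_a\|_{\rm op}^2}\Big).
$$

## Appendix B. Proofs for Section 2

### Proof of Lemma 1

Put $\Lambda_0=d^{1/300}$. For a fixed orthogonal $O$ and a sign matrix $D$, each entry of $ODH$ is a Rademacher sum of variance $1/d$. Hence $\|ODH\|_\infty\le\Lambda_0/\sqrt d$ w.o.p.

Write the matrix in the lemma as $U=OD_1H$. The entry bound holds for $U$. It also holds for $O$, which is either $H$ or a product of the same form. Condition on such an $O$.

Let $v_a$ and $w_a$ be the columns of $O$ and $H$. Then $U=\sum_a\xi_av_aw_a^\top$, and
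$$
U\circ U-\frac1d\mathbf 1\mathbf 1^\top=\sum_{a\ne b}\xi_a\xi_b\,(v_a\circ v_b)(w_a\circ w_b)^\top .
$$
The decoupled sum equals $\sum_a\xi_aS_a$, where
$$
S_a=\operatorname{diag}(v_a)\Big(\sum_{b\ne a}\xi'_bv_bw_b^\top\Big)\operatorname{diag}(w_a).
$$
The middle factor has operator norm at most one, so $\|S_a\|_{\rm op}\le\Lambda_0/d$. Conditionally on $\xi'$, the decoupled sum has operator norm below $\Lambda_0^2/\sqrt d$, except with probability $2d\exp(-\Lambda_0^2/2)$. Decoupling now gives $\|d\,U\circ U-\mathbf 1\mathbf 1^\top\|_{\rm op}\le C\Lambda_0^2\sqrt d\le\Lambda\sqrt d$ w.o.p. ∎

### Proof of Lemma 2

**Step 1: derivatives.** Fix a 1-Lipschitz $f$. For $S\succeq h^2I$, let $f_S=f*\gamma[S]$. Work in an eigenbasis of $S$, with eigenvalues $\sigma_a^2$. Placing one derivative on $f$ and the others on the Gaussian density gives
$$
|\partial_a\partial_bf_S|\le\frac1{\max(\sigma_a,\sigma_b)}\le\frac1{\sqrt{\sigma_a\sigma_b}},\qquad|\partial_a\partial_b\partial_cf_S|\le\frac C{h^2}. \tag{6}
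$$
Thus $|w^\top\nabla^2f_S\,w|\le(\sum_a|w_a|\sigma_a^{-1/2})^2$, and Cauchy–Schwarz yields
$$
\nabla^2f_S\succeq-rS^{-1/2}. \tag{7}
$$

**Step 2: grouping.** Split the nonzero rows of $V$ into groups, so that $V=V_1+\dots+V_N$, as follows. Start from $S_0=\Sigma$. Add rows to $V_p$ until $\operatorname{tr}(S_{p-1}^{-1}V_p^\top V_p)\ge1$ or no rows remain, and then set $S_p=S_{p-1}+V_p^\top V_p$. Each row adds at most $\lambda^2/h^2\le1$ to the trace, so
$$
\operatorname{tr}(S_{p-1}^{-1}V_p^\top V_p)\le2 . \tag{8}
$$
Since $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, every group except possibly the last at least doubles the determinant. Hence $N\le q\le C\log k$.

Let $Y_p=Y+V_{p+1}+\dots+V_N$. Then
$$
\nu_{Y+V}(f_\Sigma)-\nu_Y(f_{\Sigma+V^\top V})=\sum_{p=1}^N\Delta_p,\qquad\Delta_p=\nu_{Y_p+V_p}(f_{S_{p-1}})-\nu_{Y_p}(f_{S_p}).
$$
We reveal the signs on the rows of $Y$, and then on those of $V_N,\dots,V_1$ in this order. In the next two steps, we fix $p$ and condition on the signs on the rows of $Y_p$.

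**Step 3: fluctuation.** Let $v_i\in\mathbb R^r$ be the nonzero rows of $V_p$, and let $\xi_{ji}$ be the corresponding signs. The random part of $\Delta_p$ is
$$
F(\xi)=\frac1{md}\sum_{j,\ell}f_{S_{p-1}}\big(z_{j\ell}+w_{j\ell}(\xi)\big),\qquad w_{j\ell}(\xi)=\sqrt d\sum_i(U_j)_{\ell i}\,\xi_{ji}v_i,
$$
where the $z_{j\ell}$ are fixed. By orthogonality, for every symmetric $\Omega$ and every real array $\zeta$,
$$
\frac1{md}\sum_{j,\ell}w_{j\ell}(\zeta)^\top\Omega\,w_{j\ell}(\zeta)=\frac1m\sum_{j,i}\zeta_{ji}^2\,v_i^\top\Omega v_i . \tag{9}
$$
Taking $\Omega=I$ shows that $F$ is $\lambda/\sqrt m$-Lipschitz. By (7) and (9), $F+G$ is convex, where
$$
G(\xi)=\frac r{2m}\sum_{j,i}\xi_{ji}^2\,v_i^\top S_{p-1}^{-1/2}v_i .
$$
The function $G$ is constant on sign arrays. When all $|\xi_{ji}|\le1$, Cauchy–Schwarz and (8) give
$$
\|\nabla G\|^2\le\frac{r^2}m\sum_i\|v_i\|^2\,v_i^\top S_{p-1}^{-1}v_i\le\frac{2r^2\lambda^2}m .
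$$
Convex concentration applied to $F+G$ shows that $\Delta_p$ minus its conditional mean is conditionally sub-Gaussian with variance proxy $C\lambda^2/m$.

**Step 4: bias.** Replace the $\xi_{ji}$ one at a time by standard normal variables, as in Lindeberg's method. By Taylor's formula, (6) and flatness, the expectation of each summand of $F$ changes by at most
$$
Ch^{-2}\sum_i(\Lambda\|v_i\|)^3\le Ch^{-2}\Lambda^3\lambda .
$$
The vector $w_{j\ell}$ is now Gaussian with covariance $\Gamma_{j\ell}=\sum_id\,(U_j)_{\ell i}^2v_iv_i^\top$.

Next, interpolate this covariance linearly to $V_p^\top V_p$. By (6), the expectation changes by at most $Ch^{-1}\|\Gamma_{j\ell}-V_p^\top V_p\|$, and its final value is $f_{S_p}(z_{j\ell})$. Applying the operator norm condition in flatness to each matrix entry gives
$$
\frac1d\sum_\ell\|\Gamma_{j\ell}-V_p^\top V_p\|^2\le\Lambda^2\sum_i\|v_i\|^4\le4\Lambda^2\lambda^2 .
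$$
Hence the conditional mean of $\Delta_p$ is at most $Ch^{-2}\Lambda^3\lambda\le Cd^{-4/25}$ in absolute value. The sum of these bounds over $p$ is at most $C\theta$.

Iterating the conditional moment generating function bound from Step 3, we obtain, with probability at least $1-2e^{-u}$,
$$
\Big|\sum_p\Delta_p\Big|\le C\lambda\sqrt{qu/m}+C\theta . \tag{10}
$$

**Step 5: all test functions.** It suffices to consider $f$ with $f(0)=0$. Take a $\theta$-net of the ball of radius $1/\theta$, with at most $C\theta^{-2r}=Cd^{1/6}$ points. Round the values of $f$ on this net to multiples of $\theta$, and choose one representative $\tilde f$ for each pattern that occurs. There are at most $\exp(Cd^{1/6}\log d)$ representatives.

We have $|f-\tilde f|\le3\theta$ on the ball and $|f(z)-\tilde f(z)|\le2\|z\|\le2\theta\|z\|^2$ outside it. Both measures in the lemma have second moment $\|Y\|^2+\|V\|^2+\operatorname{tr}\Sigma\le C$. Replacing $f$ by $\tilde f$ therefore costs at most $C\theta$.

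Finally, a union bound of (10) over the representatives adds at most
$$
C\lambda\sqrt{q\,d^{1/6}\log d}\le Cd^{-7/60}\log d\le C\theta .
$$
∎

### Proof of Lemma 3

Let $K_*^\circ=\{M:\langle M,P\rangle\le1\text{ for all }P\in K_*\}$ be the polar of $K_*$. We first show that
$$
HK_*^\circ\subseteq K . \tag{11}
$$
By the bipolar theorem, $K_*^\circ$ is the closed convex hull of the polars of the sets whose intersection defines $K_*$. Since $K$ is closed and convex, it suffices to check each of these polars.

If $M$ lies in the polar of $R\,HB_1+R^{-1}B_\infty$, then $R\|HM\|_\infty+R^{-1}\|M\|_1\le1$. Thus $HM\in R'HB_1$ for every $R'\ge R$, and $HM\in(R')^{-1}B_\infty$ for every $R'\le R$. Hence $HM\in K$. If $M$ lies in the polar of $R_*HB_1$, then $\|HM\|_\infty\le1/R_*$, and again $HM\in K$. This proves (11).

Now let $P$ be the Euclidean projection of $HZ$ onto $K_*$, and put $M=HZ-P$. Then $\langle M,P'\rangle\le\langle M,P\rangle$ for all $P'\in K_*$. Taking $P'=0$ gives $\langle M,P\rangle\ge0$. Since $\|M+P\|\le1$, it follows that $M,P\in B_2$ and $\langle M,P\rangle\le1$. Therefore $M\in K_*^\circ$.

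By (11), $Q=HM$ lies in $K\cap B_2$, and $\|Q\|^2\le\langle M,M+P\rangle=\langle Q,Z\rangle$. ∎

### Proof of Lemma 4

**Approximation at one scale.** Fix $P\in\mathcal K$ and $t\le T$. Write $\kappa=\kappa_t$ and $R=R_t$, and note that $t/d\ge\kappa^{16}$. We can write
$$
P=HM+F,\qquad\|M\|_1\le R,\qquad\|F\|_{[t]}\le\sqrt r\,\kappa .
$$
For $t\le t_*$, this follows from $P\in K$ and $\sqrt t/R=\kappa$. For $t>t_*$, it follows from $P\in K_*$, with $F=0$.

The matrix $M$ is a convex combination of the $2dr$ matrices $\pm R\,e_ie_a^\top$. Let $\widetilde M$ be the average of $N=\lceil t\kappa^4\rceil$ independent samples from this combination. Each entry of $H(\widetilde M-M)$ is an average of $N$ independent centered variables bounded by $2R/\sqrt d$. Its fourth moment is therefore at most $CR^4/(dN)^2$.

Choose a realization for which the fourth powers of all entries sum to at most $CR^4/(dN^2)$. By Cauchy–Schwarz,
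$$
\|H(\widetilde M-M)\|_{[t]}^2\le C\sqrt{t/d}\;\frac{R^2}N\le\frac{C\kappa^{10}}{\sqrt{t/d}}\le C\kappa^2 .
$$
Thus $\Pi_t=H\widetilde M$ satisfies $\|P-\Pi_t\|_{[t]}\le C\kappa_t$. By (5), $N\le2t\kappa^4$. Also $d/N\le\kappa^{-20}$, so the number of possible $\Pi_t$ is at most
$$
\binom{2dr+N}N\le(C\kappa^{-20})^{2t\kappa^4}\le\exp(C\kappa^2t).
$$

**Combining the scales.** Let $J_t$ index the $t$ largest rows of $\Pi_t$, with ties broken by index. Since $\|\Pi_t\|_{[t]}\le C$, the other rows of $\Pi_t$ have norm at most $C/\sqrt t$. The $t$ largest rows of $P-\Pi_t$ have total norm at most $C\kappa_t$, and each remaining row has norm at most $C/\sqrt t$. Consequently, for a constant $C_1\ge2$,
$$
P|_{J_t^c}\in C\kappa_tB_2+C_1t^{-1/2}B_\infty, \tag{12}
$$
where restriction means setting the other rows to zero.

Let $I_t=J_t\setminus\bigcup_{t'<t}J_{t'}$. Define $P_t$ as the Euclidean projection of $\Pi_t|_{I_t}$ onto the box $2C_1t^{-1/2}B_\infty$. This gives (a). The tuple in (b) is determined by $\Pi_{t_0},\dots,\Pi_t$, and $\sum_{t'\le t}\kappa_{t'}^2t'\le2\kappa_t^2t$. This gives (b).

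For $t>t_0$, (12) at scale $t/2$ shows that $P|_{I_t}$ is within $C\kappa_t$ of the box. For $t=t_0$, it lies in the box, because the choice $R=d^{1/4}$ in the definition of $K$ gives $\|P\|_\infty\le2d^{-1/4}$. Projection is a contraction and $|I_t|\le t$, so $\|P|_{I_t}-P_t\|\le C\kappa_t$.

With $J=\bigcup_tJ_t$, (5) now gives $\|P|_J-\widehat P\|\le Ck^{-2}$. If $T=d$, then $J$ contains every row. If $T=t_*$, the remaining rows are controlled by (12) at scale $t_*$. This proves (c). ∎

## Appendix C. Proofs for Section 3

### Proof of Lemma 5

Write $D_j=D_{j,1}$ and use the first case of Lemma 4. For $j\ne j'$ and $Q,Q'\in K\cap B_2$,
$$
\langle D_j\widehat Q,D_{j'}\widehat Q'\rangle=\sum_t\Big(\langle D_jQ_t,D_{j'}Q'_{\le t}\rangle+\langle D_jQ_{<t},D_{j'}Q'_t\rangle\Big).
$$
The product $D_jD_{j'}$ is a sign matrix. Each term at scale $t$ is thus a Rademacher sum whose coefficient vector has norm at most $C/\sqrt t$. There are at most $\exp(C\kappa_t^2t)$ such vectors.

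By Hoeffding's inequality and a union bound, all these terms are at most $C\kappa_t$ in absolute value, except with probability $2\exp(-\kappa_t^2t)$. Using (5), we conclude that w.o.p.
$$
|\langle D_j\widehat Q,D_{j'}\widehat Q'\rangle|\le Ck^{-2}\qquad\text{for all }j\ne j'\text{ and }Q,Q'\in K\cap B_2 . \tag{13}
$$

Assume (13), and let $X$ be as in the lemma. Apply Lemma 3 to $D_jX$ to obtain $HD_jX=P^{(j)}+HQ^{(j)}$. We must bound $S=\sum_j\|Q^{(j)}\|^2$. Lemma 4(c), together with $\|X\|_1\le\sqrt{rs}$ and $s/t_*\le2k^{-2}$, gives
$$
S\le\sum_j\langle Q^{(j)},D_jX\rangle\le\Big\|\sum_jD_j\widehat Q^{(j)}\Big\|+Ck\big(k^{-2}+\sqrt{s/t_*}\big)\le\Big\|\sum_jD_j\widehat Q^{(j)}\Big\|+C .
$$
By (13) and Lemma 4(c),
$$
\Big\|\sum_jD_j\widehat Q^{(j)}\Big\|^2\le\sum_j\big(\|Q^{(j)}\|+Ck^{-2}\big)^2+C\le S+C .
$$
Hence $S\le\sqrt{S+C}+C$, which implies $S\le C$. ∎

### Proof of Lemma 6

Fix $j$ and write $HD_{j,L}\cdots HD_{j,2}=UD_{j,2}$. The matrix $U$ is independent of $D_{j,2}$. It equals $H$ when $L=2$, and otherwise it is flat w.o.p. by Lemma 1. Condition on a flat $U$, and use the second case of Lemma 4.

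Apply Lemma 2 with $m=1$, $Y=P_{<t}$, $V=P_t$, $\Sigma=h^2I$ and $u=C\kappa_t^2t$. Its hypotheses hold because $\|\widehat P\|\le2$ and $\lambda\le C/\sqrt t\le d^{-1/5}$. A union bound over the codes and scales shows that w.o.p., for all $P$ and $t$,
$$
W\big(\nu_{P_{\le t}}*\gamma[h^2I],\ \nu_{P_{<t}}*\gamma[h^2I+P_t^\top P_t]\big)\le C\kappa_t\sqrt{\log k}+C\theta .
$$
Convolve both measures with $\gamma[P_{>t}^\top P_{>t}]$, use (4), and sum over $t$. The Gram matrices add because the row supports are disjoint. We obtain
$$
W\big(\nu_{\widehat P}*\gamma[h^2I],\ \gamma[h^2I+\widehat P^\top\widehat P]\big)\le Ck^{-2}\sqrt{\log k}+C\theta\log d\le Ch .
$$
Remove the smoothing by (4), and replace $\widehat P$ by $P$ using (3). A union bound over $j$ completes the proof. ∎

### Proof of Theorem 1

Work on the events of Lemmas 5 and 6. The Gram matrix of $HD_{j,1}X$ is $X^\top X$. By convexity of $W$, (3) and Cauchy–Schwarz,
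$$
W\big(\mu[AX],\gamma[X^\top X]\big)\le\frac1k\sum_j\Big(2\|HD_{j,1}X-P^{(j)}\|+Ch\Big)\le\frac C{\sqrt k}.
$$
∎

## Appendix D. Proofs for Section 4

### Proof of Lemma 7

Write $A_j=\sqrt d\,U_jD_{j,1}$. By Lemma 1, all $U_j$ are flat w.o.p. Condition on them.

For $s\le t<d$, consider the triple
$$
(Y,V,\Sigma)=(X_t,\ X_{2t}-X_t,\ \Sigma_{2t}).
$$
It satisfies $\Sigma+V^\top V=\Sigma_t$ and $\lambda_t:=\|V\|_{[1]}\le s^{-1/2}\le d^{-1/5}$. It is determined by $X_{2t}$ and $X^\top X$.

There are at most $(3dk)^{r^2}$ possible Gram matrices. The matrix $\sqrt{dk}\,X_{2t}$ has integer entries whose absolute values sum to at most $dk$. Since $d/t\le2k^{50}$ and $t\ge\sqrt d/2$, the number of triples is at most
$$
(3dk)^{r^2}\binom d{2t}\,2^{2tr}\binom{dk+2tr}{2tr}\le\exp(Ct\log k).
$$
Apply Lemma 2 with $m=k$ and $u=Ct\log k$, and take a union bound. W.o.p., for all $X\in\mathcal G$ and all $t$,
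$$
W(\rho_{2t},\rho_t)\le C\lambda_t\sqrt{\frac{q_t\,t\log k}k}+C\theta,\qquad q_t=1+\log_2\frac{\det\Sigma_t}{\det\Sigma_{2t}}.
$$
The rows of $X$ with ranks $t/2+1,\dots,t$ have norm at least $\lambda_t$, so $\sum_tt\lambda_t^2\le2$. Moreover,
$$
\sum_tq_t=\log_2\frac ds+\log_2\frac{\det\Sigma_s}{\det\Sigma_d}\le C\log k .
$$
Summing over $t$ and applying Cauchy–Schwarz proves the lemma. ∎

### Proof of Theorem 2

Rounding the entries of $X\in B_2$ toward zero gives a point of $\mathcal G$ within distance $\sqrt{r/k}$. By (3), it suffices to treat $X\in\mathcal G$. On the events of Theorem 1 and Lemma 7, (4) gives
$$
W\big(\mu[AX],\gamma[X^\top X]\big)\le2h\sqrt r+W(\rho_d,\rho_s)+W\big(\mu[AX_s],\gamma[X_s^\top X_s]\big)\le\frac{C\log k}{\sqrt k}.
$$

For the expectation bound, we may assume that $d$ is large. Put $k_1=\lfloor d^{1/(100r)}\rfloor$. If $k\le k_1$, use the first part and $\mathcal W_r(A)\le2$. Otherwise, split the blocks into groups of sizes between $k_1/3$ and $k_1$. By convexity, $\mathcal W_r(A)$ is at most a weighted average of the errors of the groups. Each of these has expectation at most $Cd^{-c}$. ∎

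### Proof of Theorem 3

(a) Let $g_i\in\mathbb R^k$ collect the $i$-th diagonal entries of $G_1,\dots,G_k$. Testing $|z|$ on the input $e_i$ gives $\|g_i\|_1/k\le\sqrt{2/\pi}+1/20\le1$.

For $i\ne i'$, columns $i$ and $i'$ of $H$ agree in exactly half of their entries. Take $x=(e_i-e_{i'})/\sqrt2$ and $f(z)=(1-|z|)_+$. The Gaussian mean of $f$ is at most $(2\pi)^{-1/2}<0.4$, so
$$
\frac12\Big(1-\frac{\|g_i-g_{i'}\|_1}{\sqrt2\,k}\Big)\le\mu[Ax](f)\le0.45 .
$$
The $g_i$ are therefore $1/10$-separated points in the unit ball of the $k$-dimensional norm $\|\cdot\|_1/k$. A volume comparison gives $d\le21^k$.

(b) Testing $f(z)=z$ gives $\mathcal W_1(A)\ge\|S\|/k$, where $S=\sum_jA_j^\top\mathbf 1/d$ is a sum of independent symmetric unit vectors. We have $\mathbb E\|S\|^2=k$ and $\mathbb E\|S\|^4\le3k^2$. Hölder's inequality gives $\mathbb E\|S\|\ge\sqrt{k/3}$. ∎

## Appendix E. Proofs for Section 5

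**Proof of Corollary 1.** Apply Theorem 2 with $r=1$ and $f(z)=|z|$, and use homogeneity. ∎

**Proof of Corollary 2.** Write $\mu=\mu[AX]$ and $\gamma=\gamma[X^\top X]$. Let $\pi$ be the projection onto the ball of radius $T=2\sqrt{\log k}\ge1$, and put $\chi(z)=\|z\|^2-\|\pi(z)\|^2$. Then $z\mapsto\psi(\pi(z))$ is $3T$-Lipschitz, and $|\psi(z)-\psi(\pi(z))|\le2\chi(z)$.

Both measures have second moment $\|X\|^2$, and $\|\pi(z)\|^2$ is $2T$-Lipschitz. Hence $\mu(\chi)\le\gamma(\chi)+2T\,\mathcal W_r(A)$. Since $\operatorname{tr}(X^\top X)\le1$, Jensen's inequality gives $\gamma(e^{\|z\|^2/4})\le\sqrt2$, so $\gamma(\chi)\le4\sqrt2\,e^{-T^2/4}\le6/k$. Therefore
$$
|\mu(\psi)-\gamma(\psi)|\le7T\,\mathcal W_r(A)+24/k,
$$
and Theorem 2 applies. For the second claim, take $X=(x,y)/\sqrt2$ and $\psi(z)=c\,\varphi(\sqrt2z_1)\varphi(\sqrt2z_2)$ with a small absolute constant $c$. ∎

**Proof of Corollary 3.** Work on the event $\mathcal W_1(A)\le\varepsilon$. Let $a=\sqrt{2\log2}>1$ and $f(z)=|z|-2(|z|-a)_+$. This function is 1-Lipschitz, and direct integration gives $\gamma[1](f)=2a\eta_0$.

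Let $S$ be the support of $e$. For a unit vector $x$ and $z=Ax$, we have $\|z_S\|_1\le a|S|+\sum_i(|z_i|-a)_+$. It follows that
$$
\|z_{S^c}\|_1-\|z_S\|_1\ge n\big(\mu[z](f)-2a(\eta_0-\varepsilon)\big)\ge(2a-1)\varepsilon n\ge\varepsilon n .
$$
For $z=A(\hat x-x_\star)$, optimality of $\hat x$ and the triangle inequality give $\|z_{S^c}\|_1-\|z_S\|_1\le2\|w\|_1$. The claim follows by homogeneity. ∎
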